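# A polynomial-time loop-free sampling method for solving the stochastic shortest path problem in planar directed networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed learning automata search a stochastic graph by traversing loop-free paths and reacting only to their total lengths. This paper gives a finite-time solution of the stochastic shortest path problem under these two restrictions. It applies to every directed graph whose strongly connected components are planar, and hence to all planar networks with one-way and two-way streets. We assume a known topology, nonnegative mean edge lengths, a known bound on mean path lengths, and sub-Gaussian noise with a known parameter.

We show that at most $m$ simple paths, where $m$ is the number of edges, determine the lengths of all simple paths with only polynomial amplification of errors, and that they can be found in polynomial time. For general directed graphs this task is NP-hard. The resulting centralized algorithm finds a unique shortest path with high probability. Its time is polynomial in the graph size, the noise-to-gap ratio and the bit length of the data. We also show that on acyclic graphs with bounded, nonconstant path lengths, the automata algorithm of Beigy and Meybodi stays near its initial action probabilities forever, with probability tending to one as its learning rate tends to zero.

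*Keywords:* Distributed learning automata, shortest path problem, stochastic graph, planar graph, finite-time analysis

## 1. Introduction

The travel time of a street changes from one trip to the next, and a route guidance system must learn good routes from the trips it observes. We model the road network by a directed graph $G=(V,E)$ with $n$ nodes and $m$ edges. Edge $e$ has a random length with unknown mean $\bar C_e\ge 0$. A source $s$ and a different destination $t$, reachable from $s$, are given.

A *route* is a simple path from $s$ to $t$. The expected length of a route $\pi$ is $\bar L_\pi=\sum_{e\in\pi}\bar C_e$, and its *gap* is $\bar L_\pi-\min_{\pi'}\bar L_{\pi'}$. The stochastic shortest path problem (SSPP) asks for a route with gap zero.

Beigy and Meybodi [1] approach the SSPP with distributed learning automata (DLA). Their method never revisits a node, and it computes the reinforcement from total route lengths alone. They aim to spend few samples on edges far from the shortest path, and they leave a finite-time analysis as future work. We keep their way of sampling and state it as follows.

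**Assumption A.** The graph is known. In each iteration the algorithm chooses a route $\pi$ and observes one number $Y$. Given the past and the choice of $\pi$,
$$\mathbb E\big[e^{\lambda(Y-\bar L_\pi)}\big]\le e^{\lambda^2\sigma^2/2}\qquad\text{for all real }\lambda .$$
The algorithm knows $\sigma$ and a number $L>0$ with $\bar L_\pi\le L$ for every route.

The lengths of different edges may be dependent. A binary reinforcement is also covered. If sampled lengths lie in $[0,L]$, compare the length with an independent uniform threshold in $[0,L]$. Put $Y=L$ when the threshold is exceeded and $Y=0$ otherwise. Then Assumption A holds with $\sigma=L/2$.

The difficulty comes from cycles. To compare two paths from $s$ to an intermediate node directly, one needs a continuation to $t$ that avoids both, and there may be none. Even deciding whether an edge lies on some route is NP-complete in general directed graphs [2].

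In this paper, we solve the problem when every strongly connected component of $G$ is planar. We call such graphs *componentwise planar*. They include all planar and all acyclic directed graphs. Theorem 2 constructs in polynomial time a small set of routes whose lengths determine those of all other routes in a stable way. Theorem 1 uses this set to bound the number of iterations, the quality of intermediate answers, and the number of samples taken from each edge.

These results do not cover arbitrary directed graphs. The algorithm is also centralized: it samples as a DLA does, but it does not use reward–inaction updates. Proposition 1 shows why the update rule of [1] had to be changed.

Section 2 reviews related work, and section 3 examines the DLA of [1]. Section 4 presents and analyzes the new algorithm. Section 5 discusses its computational complexity, and section 6 concludes.

## 2. Related work

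DLA were applied to the SSPP in [3, 4, 1], with asymptotic analyses. Related reinforcement processes are studied by Figueiredo and Garetto [5] and by Kious, Mailler and Schapira [6].

A second group of works treats routing with end-to-end feedback as a linear bandit problem. Awerbuch and Kleinberg [7] introduced *barycentric spanners*, which are bases that express every feasible solution with small coefficients. Efficient algorithms for acyclic graphs are given in [7, 8, 9, 10]. For graphs with cycles, Maiti et al. [10] allow the learner to traverse walks that repeat nodes. The comparison algorithm of Cohen-Addad et al. [11] also queries walks.

The spanner construction of [7] optimizes linear functions with weights of both signs. Over simple paths this includes the longest path problem, which is NP-hard even in planar graphs. The bandit method of Kakade, Kalai and Ligett [12] needs only nonnegative weights, but it requires a spanner as input. To our knowledge, no polynomial-time construction of a well-conditioned basis of routes has been published for planar directed graphs.

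Network tomography asks which edge lengths can be inferred from loop-free measurements. Ma et al. [13] study this question for undirected networks. Our algorithm does not need to identify edge lengths.

The closest combinatorial result is Nedev's polynomial algorithm for finding a simple path with an even number of edges in a planar directed graph [14]. Chauhan et al. [15] extended it to single-crossing-minor-free graphs. We take from Nedev the idea of combining minimal regions bounded by two directed paths with disjoint-path tests. Noisy real lengths require more than a parity test, and we prove a decomposition of every route with polynomially bounded coefficients. The exchange step in Theorem 2 is from [7], and elimination in phases is a standard bandit technique [16].

We use the following theorem of Schrijver [17]. *For each fixed $k$, given a planar directed graph and $k$ pairs of nodes, one can find in polynomial time pairwise node-disjoint directed paths joining the pairs, or decide that none exist.* We need only $k=2$.

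## 3. Distributed learning automata

A DLA places an automaton at each node, with one action for each outgoing edge. Let $\underline p$ collect all action probabilities. Starting at $s$, the activated automata choose edges until $t$ is reached, and actions leading to visited nodes are disabled.

In [1], iteration $k\ge2$ observes a route length $Y_k$ and updates the running average
$$R_k=R_{k-1}+\frac{Y_k-R_{k-1}}{k},$$
where $R_1$ is an average of preliminary samples. The iteration is rewarded when $R_k$ is below the dynamic threshold $T_k=\min_{2\le i<k}R_i$, with $T_2=\infty$. On a reward, each activated automaton moves its probability vector toward its chosen action by the fraction $a/(b+\eta k)$, where $b\ge1>a>0$ and $0\le\eta\le1$. Otherwise the probabilities do not change.

The analysis in [1] asserts that, for small $a$, the probability of choosing the shortest path approaches one. The next result shows that this assertion fails.

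**Proposition 1.** *Let $G$ be acyclic, with $t$ reachable from every node. Let edge lengths be bounded and drawn afresh in each iteration. Suppose that the sampled route length under the initial probabilities $\underline p_0$ is not almost surely constant. Then for every $\xi>0$,*
$$\mathbb P\Big[\sup_k\|\underline p(k)-\underline p_0\|_\infty>\xi\Big]\longrightarrow0\qquad\text{as }a\to0,$$
*uniformly in $b$ and $\eta$.*

*Proof.* Let route lengths lie in $[0,U]$. Let $M(\underline p)$ be the mean route length under $\underline p$, and put $M_0=M(\underline p_0)$. Fix $\delta>0$.

If the probabilities were held at $\underline p_0$, the sums $\sum_{i=2}^k(Y_i-M_0)$ would form a nondegenerate random walk with mean zero. Hence there is a $k_0$ such that, with probability at least $1-\delta$, one of these sums with $k\le k_0$ is at most $-2U$.

Each iteration changes $\underline p$ by at most $a$. For small $a$, the same event therefore has probability at least $1-2\delta$ in the actual process. On this event,
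$$T_k\le M_0-\gamma\quad\text{for all }k>k_0,\qquad\text{where }\gamma=U/k_0 .$$

By continuity, choose $\xi'\in(0,\xi]$ so that $M(\underline p)\ge M_0-\gamma/2$ whenever $\|\underline p-\underline p_0\|_\infty\le\xi'$. Let $\tau$ be the first iteration whose update leaves this neighborhood. Then $\tau>\xi'/a$, which exceeds $k_0$ for small $a$. If $\tau$ is finite, that iteration is rewarded, so $R_\tau<M_0-\gamma$ on the above event.

Let $S_k=\sum_{i=2}^k\big(Y_i-M(\underline p(i))\big)$, where $\underline p(i)$ is the vector used in iteration $i$. This is a martingale with increments bounded by $U$. Since
$$\tau R_\tau\ge S_\tau+(\tau-1)(M_0-\gamma/2),$$
we obtain $S_\tau<U-\gamma\tau/2$. By Azuma's inequality and a union bound, the probability that $S_k<U-\gamma k/2$ for some $k>\xi'/a$ tends to zero with $a$. Thus $\limsup_{a\to0}\mathbb P[\tau<\infty]\le2\delta$, and $\delta$ was arbitrary. □

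## 4. Algorithm for finding the stochastic shortest path

Write $\chi(P)\in\{0,1\}^E$ for the incidence vector of a path $P$, and $w(P)$ for its length under edge weights $w$. A *probing set* of a subgraph of $G$ is a set $\mathcal B$ of at most $m$ of its routes such that every route $\pi$ of that subgraph satisfies
$$\chi(\pi)=\sum_{\pi'\in\mathcal B}c_{\pi'}\,\chi(\pi')\qquad\text{for some coefficients with }|c_{\pi'}|\le8nm. \tag{1}$$

The algorithm works in phases, each with three steps.

1. It computes a probing set of the remaining graph and samples its routes.
2. It fits nonnegative edge weights to the observed averages and computes a shortest route for these weights.
3. It stops if this route is clearly the best. Otherwise it removes edges that cannot belong to a shortest route.

**Algorithm 1.** Loop-free sampling for the SSPP.

**Require:** a componentwise planar graph $G$, nodes $s,t$, the numbers $\sigma,L$, and $\delta\in(0,1)$.

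Set $G_1\leftarrow G$. For $j=1,2,\dots$, execute the following lines.

1. Set $\varepsilon_j\leftarrow2^{-j}L$, $\ \rho_j\leftarrow\varepsilon_j/(16nm^2)$ and $N_j\leftarrow1+\lfloor2\sigma^2\rho_j^{-2}\ln(4mj^2/\delta)\rfloor$.
2. Compute a probing set $\mathcal B_j$ of $G_j$.
3. Traverse each $\pi\in\mathcal B_j$ exactly $N_j$ times, and let $y_\pi$ be the average observation.
4. Find $w\ge0$ on the edges of $G_j$ with $|w(\pi)-y_\pi|\le\rho_j$ for all $\pi\in\mathcal B_j$. If there is none, report failure.
5. Let the *candidate* $\pi_j$ be a $w$-shortest route of $G_j$.
6. If every other route of $G_j$ has $w$-length greater than $w(\pi_j)+2\varepsilon_j$, **return** $\pi_j$.
7. With $d$ denoting $w$-distance in $G_j$, let $G_{j+1}$ consist of the edges $(u,v)$ of $G_j$ that satisfy
$$d(s,u)+w_{uv}+d(v,t)\le w(\pi_j)+2\varepsilon_j .$$

### 4.1. An illustrative example

Consider the one-way streets $(s,x),(s,y),(x,t),(y,t)$ and the two-way streets $x\leftrightarrow v$ and $y\leftrightarrow v$. There are four routes:
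$$(s,x,t),\qquad(s,y,t),\qquad(s,x,v,y,t),\qquad(s,y,v,x,t).$$

The paths $(s,x,v)$ and $(s,y,v)$ have no common continuation. Suppose all lengths equal 2, and then change the lengths of $(x,v)$ and $(v,y)$ either to $1,3$ or to $3,1$. The four route lengths stay the same, but the better path to $v$ differs in the two cases. Hence no amount of sampling can perform the usual dynamic programming step at $v$.

Algorithm 1 does not need that step. Let $(s,y)$ and $(x,t)$ have mean length 6, and let all other edges have mean length 1. The routes then have lengths $7,7,4,14$. Line 4 may assign the incorrect weights 2 and 0 to $(x,v)$ and $(v,y)$, but these still give the correct route lengths. Line 5 then selects $(s,x,v,y,t)$.

In this example all routes can be sampled. The task in general is to obtain the same guarantee when there are exponentially many.

### 4.2. Analytical study of the algorithm

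For $0<\varepsilon\le L$, put
$$J(\varepsilon)=\lfloor\log_2(L/\varepsilon)\rfloor+3,\qquad\Lambda(\varepsilon)=\ln\frac{4mJ(\varepsilon)^2}{\delta}.$$
When the shortest route $\pi^*$ is unique, let $\Delta$ be the smallest gap of another route, or $L$ if there is no other route. For an edge $e\notin\pi^*$ that lies on some route, let $\Delta_e$ be the smallest gap of a route through $e$.

**Theorem 1.** *Let $G$ be componentwise planar with nonnegative mean edge lengths, and let Assumption A hold. With probability at least $1-\delta$, Algorithm 1 has all of the following properties.*

*(i) For every $\varepsilon\in(0,L]$, after*
$$I(\varepsilon)=O\Big(mJ(\varepsilon)+\frac{n^2m^5\sigma^2}{\varepsilon^2}\Lambda(\varepsilon)\Big)$$
*iterations, it has returned a shortest route or holds a candidate with gap less than $\varepsilon$.*

*(ii) If the shortest route is unique, it is returned within $I(\Delta)$ iterations.*

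*(iii) In that case, an edge $e\notin\pi^*$ that lies on some route is sampled*
$$O\Big(mJ(\Delta)+\frac{n^4m^5\sigma^2}{\Delta_e^2}\Lambda(\Delta)\Big)$$
*times.*

The algorithm is efficient because of the following structural result.

**Theorem 2.** *A probing set of a componentwise planar directed graph can be computed deterministically in polynomial time.*

We first prove five lemmas. In Lemmas 1–4, $H$ is a planar directed graph with $n_H$ nodes and $m_H$ edges, drawn on the sphere, and $s,t$ are distinct nodes of $H$ with $t$ reachable from $s$. Self-loops are discarded, and opposite edges are drawn as separate arcs. We write $P[x,y]$ for the part of a path $P$ from $x$ to $y$, and denote concatenation by juxtaposition.

A *detour* is a quadruple $(A,P,P',B)$ of directed paths with these properties:

- $A$ goes from $s$ to a node $p$, and $B$ goes from a node $q\ne p$ to $t$. Either may have no edges.
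- $P$ and $P'$ are different paths from $p$ to $q$ with no other common node.
- $APB$ and $AP'B$ are routes.

The *vector* of the detour is $\chi(P)-\chi(P')$.

**Lemma 1.** *For any routes $\pi,\pi_0$ of $H$, the difference $\chi(\pi)-\chi(\pi_0)$ is a sum of fewer than $n_H$ detour vectors.*

*Proof.* Suppose $\pi\ne\pi_0$. Let $p$ be the last node of their common initial segment, and let $q$ be the first node of $\pi$ after $p$ that lies on $\pi_0$. Since $\pi$ is simple, $q$ also comes after $p$ on $\pi_0$. Hence
$$\big(\pi_0[s,p],\ \pi[p,q],\ \pi_0[p,q],\ \pi_0[q,t]\big)$$
is a detour. Adding its vector changes $\pi_0$ into the route $\pi[s,q]\,\pi_0[q,t]$, which shares a longer initial segment with $\pi$. We repeat this step until $\pi$ is reached. □

For a detour, $Z=P\cup P'$ is a simple closed curve, and it divides the sphere into two open disks. The path $B$ meets $Z$ only at $q$, so at least one of these disks is disjoint from $B$. We call such a disk a *side* of the detour. The path $A$ is allowed to lie in it. The size $|D|$ of a side $D$ is the number of edges drawn in $D$, not counting those of $Z$.

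A *chord* of $D$ is a simple directed path $N$ from a node $x\in A\cup Z$ to a different node $y\in Z\setminus\{p\}$, such that $N$ lies in $D$ apart from its ends and has no inner node on $A$. The chord is *backward* if $x$ and $y$ both lie on $P$, or both on $P'$, with $y$ before $x$. All other chords are *forward*. A detour is *elementary* if it has a side with no forward chord.

**Lemma 2.** *The vector of a detour with side $D$ is a sum of at most $|D|+1$ vectors of elementary detours.*

*Proof.* We use induction on $|D|$. If $D$ has no forward chord, the detour is elementary. Otherwise, let $N$ be a forward chord from $x$ to $y$. Interchanging $P$ and $P'$ only changes the sign of the vector, and it preserves the property of being elementary. Up to this interchange, there are three cases. In each we define two new detours.

*Case 1: $x$ and $y$ lie on $P$, with $x$ before $y$.* Take
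$$\big(AP[p,x],\ P[x,y],\ N,\ P[y,q]B\big),\qquad\big(A,\ P[p,x]NP[y,q],\ P',\ B\big).$$

*Case 2: $x$ is an inner node of $P$, and $y$ is an inner node of $P'$.* Take
$$\big(A,\ P[p,x]N,\ P'[p,y],\ P'[y,q]B\big),\qquad\big(AP[p,x],\ P[x,q],\ NP'[y,q],\ B\big).$$

*Case 3: $x\in A\setminus\{p\}$ and $y\in P\setminus\{p\}$.* Take
$$\big(A[s,x],\ A[x,p]P[p,y],\ N,\ P[y,q]B\big),\qquad\big(A[s,x],\ NP[y,q],\ A[x,p]P',\ B\big).$$

The inner nodes of $N$ avoid $A$ by definition, and they avoid $Z$ and $B$ because they lie in $D$. Hence all six quadruples are detours. In each case the two vectors add up to $\chi(P)-\chi(P')$.

It remains to find smaller sides. In Cases 1 and 2, put $\Gamma=N$. In Case 3, put $\Gamma=A[x,p]\cup N$. In that case $x\in D$, because $x\notin Z$ and the first edge of $N$ lies in $D$. The set $A\setminus\{p\}$ is connected and misses $Z$, so it also lies in $D$.

Thus in every case $\Gamma$ is a simple arc through $D$ that joins two different points of $Z$. It cuts $D$ into two disks $D_1,D_2$, whose boundaries are the closed curves of the two new detours. The fourth path of each new detour is contained in $Z\cup B$, so it misses $D$. Therefore $D_1$ and $D_2$ are sides of the new detours.

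Since $\Gamma$ contains an edge, $|D_1|+|D_2|\le|D|-1$. The induction hypothesis gives at most $(|D_1|+1)+(|D_2|+1)\le|D|+1$ elementary vectors. □

Next we recover the paths $P$ and $P'$ of an elementary detour without knowing $A$ or $B$. For an edge $e$ and an orientation $o$ (clockwise or counterclockwise), define a backward depth-first search as follows.

Mark the head of $e$, and move along $e$ to its tail. On arriving at a node $v$ backward along an edge $f$, mark $v$. Then examine the edges entering $v$ in the rotational order $o$, starting from $f$. Whenever the tail of the examined edge is unmarked, continue the search recursively from that tail. The traversed edges form a tree $T(e,o)$ directed toward the head of $e$.

**Lemma 3.** *If $(A,P,P',B)$ is elementary, then each of $P$ and $P'$ is the path from $p$ to the root in one of the trees $T(e,o)$.*

*Proof.* By symmetry it suffices to treat $P$. Let $D$ be a side with no forward chord, and let $e$ be the last edge of $P$.

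At an inner node of $P$, the two edges of $P$ separate the edges in $D$ from those outside $D$. The disk $D$ stays on the same hand all along $P$. We can therefore choose $o$ so that, at every inner node, a rotation starting from the outgoing edge of $P$ meets first the edges in $D$, then the incoming edge of $P$, and then the remaining edges.

We prove the following claim by induction backward along $P$: the search marks each node $y\ne q$ of $P$, and at that moment the tree path from $y$ is $P[y,q]$ and no other node of $A\cup Z$ is marked. The claim holds at the tail of $e$.

Suppose it holds at a node $y\ne p$. The search first explores the edges that enter $y$ from within $D$. Assume that during this exploration it reaches an unmarked node of $A\cup Z$, and let $x$ be the first such node.

The tree path from $x$ to $y$ has no inner node in $A\cup Z$, and its last edge lies in $D$. By planarity it lies in $D$ apart from its ends, so it is a chord. Now $y$ is an inner node of $P$, and $x\notin P[y,q]$ because those nodes were already marked. The chord is therefore forward, a contradiction.

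Hence no further node of $A\cup Z$ is marked before the search examines the edge of $P$ entering $y$. The search traverses that edge, and the claim holds at its tail. At $y=p$ the claim gives the lemma. □

**Lemma 4.** *One can compute in polynomial time a set $\mathcal R(H,s,t)$ of routes with the following property. Every route $\pi$ of $H$ satisfies $\chi(\pi)=\sum_{\pi'\in\mathcal R(H,s,t)}c_{\pi'}\chi(\pi')$ for some integers $c_{\pi'}$ with*
$$\sum c_{\pi'}=1,\qquad\sum|c_{\pi'}|\le1+2n_Hm_H .$$

*Proof.* Compute the $2m_H$ trees $T(e,o)$ and list their paths to the root. There are at most $2n_Hm_H$ such paths.

Consider each pair $P,P'$ of different listed paths that have the same ends $p\ne q$ and no other common node. Delete their inner nodes, and use Schrijver's algorithm to look for disjoint paths $A$ from $s$ to $p$ and $B$ from $q$ to $t$. (If $p=s$ or $q=t$, this is a reachability test. If $s$ or $t$ was deleted, or $p=t$ or $q=s$, the pair is discarded.) When such paths exist, put $APB$ and $AP'B$ into $\mathcal R(H,s,t)$. Finally, add one arbitrary route $\pi_0$.

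By Lemma 3, the pair $P,P'$ of every elementary detour is examined, and its test succeeds. The paths $A,B$ that are found may differ from those of the detour, but they cancel in $\chi(APB)-\chi(AP'B)$. Thus every elementary vector is a difference of two routes in the set.

By Lemmas 1 and 2, $\chi(\pi)-\chi(\pi_0)$ is a sum of at most $n_Hm_H$ elementary vectors. Here we use $|D|+1\le m_H$. This gives the stated coefficients. □

*Proof of Theorem 2.* Delete the edges entering $s$ and those leaving $t$. Then delete the nodes that are not reachable from $s$ or cannot reach $t$. No route is lost, and $s$ and $t$ each form their own strongly connected component.

For each node $v$, fix a simple path $\alpha(v)$ from $s$ to $v$ and a simple path $\beta(v)$ from $v$ to $t$. Call an edge *external* if its ends lie in different components. Let $\mathcal R$ consist of the following paths:

- $\alpha(u)\,e\,\beta(v)$, for each external edge $e=(u,v)$;
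- $\alpha(u)\,e\,X\,f\,\beta(v)$, for each component $H$, each external edge $e=(u,x)$ entering $H$, each external edge $f=(y,v)$ leaving $H$, and each $X\in\mathcal R(H,x,y)$.

When $x=y$, the set $\mathcal R(H,x,y)$ contains only the path with no edges. All these paths are simple because the graph of components is acyclic. By Lemma 4, $\mathcal R$ can be computed in polynomial time.

Let $\pi$ be a route with external edges $e_i=(u_i,v_i)$, for $i=0,\dots,r$. If $r=0$, then $\pi\in\mathcal R$. Otherwise, let $X_i$ be the part of $\pi$ from $v_{i-1}$ to $u_i$. These parts lie in distinct components $H_1,\dots,H_r$. The paths $\alpha(u_0)$ and $\beta(v_r)$ have no edges, so cancellation gives
$$\chi(\pi)=\sum_{i=1}^{r}\chi\big(\alpha(u_{i-1})\,e_{i-1}X_i\,e_i\,\beta(v_i)\big)-\sum_{i=1}^{r-1}\chi\big(\alpha(u_i)\,e_i\,\beta(v_i)\big).$$

Apply Lemma 4 to each $X_i$ that has edges. Its coefficients sum to one, so the same coefficients express the $i$th term of the first sum by routes of $\mathcal R$. Thus $\chi(\pi)$ is a combination of routes of $\mathcal R$ whose coefficients have absolute sum at most
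$$\sum_{i=1}^r(1+2n_{H_i}m_{H_i})+r-1\le2n+2nm\le4nm. \tag{2}$$

Choose $\mathcal B\subseteq\mathcal R$ whose incidence vectors form a basis of the span of $\mathcal R$. Then $|\mathcal B|\le m$. While some route of $\mathcal R$ has a coefficient of absolute value greater than 2 in this basis, exchange it with the corresponding basis route.

To bound the number of exchanges, fix $|\mathcal B|$ coordinates on which the initial basis is nonsingular. By Cramer's rule, each exchange more than doubles the absolute determinant on these coordinates. This is an integer between 1 and $m!$, so there are $O(m\log m)$ exchanges.

At the end, every route of $\mathcal R$ has coefficients of absolute value at most 2. Together with (2), this proves (1). □

Every $G_j$ is componentwise planar and contains a route, because line 7 keeps the candidate. Hence line 2 can always be executed.

**Lemma 5.** *With probability at least $1-\delta$, the following hold in every phase $j$ that is executed.*

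*(a) The graph $G_j$ contains every shortest route, and each of its routes has gap at most $4n\varepsilon_j$.*

*(b) Line 4 succeeds, and $|w(\pi)-\bar L_\pi|\le\varepsilon_j$ for every route $\pi$ of $G_j$.*

*(c) The candidate $\pi_j$ has gap at most $2\varepsilon_j$.*

*Proof.* Condition on the history before phase $j$. For each $\pi\in\mathcal B_j$, Assumption A and the Chernoff bound give
$$\mathbb P\big[|y_\pi-\bar L_\pi|>\rho_j\big]\le2\exp\Big(-\frac{N_j\rho_j^2}{2\sigma^2}\Big)\le\frac{\delta}{2mj^2}.$$
If $\sigma=0$, this probability is zero. Summing over routes and phases shows that, with probability at least $1-\delta$, all averages are accurate to within $\rho_j$. We work on this event.

The true means satisfy the constraints in line 4, so that line succeeds. Any solution $w$ has $|w(\pi)-\bar L_\pi|\le2\rho_j$ on $\mathcal B_j$. By (1), its error on any route of $G_j$ is at most $m\cdot8nm\cdot2\rho_j=\varepsilon_j$. This proves (b).

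We prove (a) and (c) by induction. Part (a) holds for $j=1$, since all gaps are at most $L=2\varepsilon_1$. Suppose it holds for $j$, and let $\pi^*$ be a shortest route. By (b),
$$\bar L_{\pi^*}-\varepsilon_j\le\bar L_{\pi_j}-\varepsilon_j\le w(\pi_j)\le w(\pi^*)\le\bar L_{\pi^*}+\varepsilon_j. \tag{3}$$
This proves (c). It also gives $w(\pi^*)\le w(\pi_j)+2\varepsilon_j$, so line 7 keeps every edge of $\pi^*$.

Let $(u,v)$ be any edge kept by line 7. Since $d(s,v)+d(v,t)\ge w(\pi_j)$, we have
$$d(s,u)+w_{uv}-d(s,v)\le2\varepsilon_j .$$
Summing along a route $\pi$ of $G_{j+1}$ gives $w(\pi)\le w(\pi_j)+2(n-1)\varepsilon_j$. By (b) and (3), the gap of $\pi$ is at most $2n\varepsilon_j=4n\varepsilon_{j+1}$. This proves (a) for $j+1$. □

*Proof of Theorem 1.* We work on the event of Lemma 5. If line 6 returns $\pi_j$, then by (b) this route has smaller expected length than every other route of $G_j$. By (a), it is the shortest route of $G$.

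Phase $j$ uses at most
$$m+\frac{512\,n^2m^5\sigma^2}{\varepsilon_j^2}\ln\frac{4mj^2}{\delta} \tag{4}$$
iterations. For $J=J(\varepsilon)$ we have $\varepsilon/8\le\varepsilon_J<\varepsilon/4$. Summing (4) over $j\le J$ gives $I(\varepsilon)$, and (i) follows from (c).

Suppose $\pi^*$ is unique and phase $J=J(\Delta)$ is reached. Every other route $\pi$ of $G_J$ satisfies
$$w(\pi)-w(\pi^*)\ge\Delta-2\varepsilon_J>2\varepsilon_J .$$
Thus line 6 returns $\pi^*$, which proves (ii).

By (a), an edge $e\notin\pi^*$ can be sampled in phase $j$ only if $\varepsilon_j\ge\Delta_e/(4n)$. Summing (4) over these phases with $j\le J(\Delta)$ proves (iii). □

**Corollary 1.** *In a componentwise planar graph with nonnegative edge lengths and exact observations, a shortest route can be found in polynomial time from at most $m$ traversals, all chosen in advance.*

*Proof.* Traverse a probing set once, and find $w\ge0$ that reproduces the observations. By (1), $w$ gives the correct length of every route. Apply Dijkstra's algorithm to $w$. □

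## 5. Computational complexity of the algorithm

Line 2 computes planar embeddings, runs polynomially many depth-first searches and two-path tests, and performs $O(m\log m)$ basis exchanges. Line 4 is a linear program with at most $m$ variables and $3m$ inequalities. Lines 5 and 7 use Dijkstra's algorithm.

Line 6 needs fewer than $n$ further runs of Dijkstra's algorithm. Every other route omits an edge of $\pi_j$, so it suffices to delete the edges of $\pi_j$ one at a time.

Hence the work in a phase, apart from sampling, is polynomial in $n$ and the bit length of the data. On the event of Theorem 1, when the shortest route is unique, the total time is polynomial in $n$, $\sigma/\Delta$, $\log(L/\Delta)$, $\log(1/\delta)$ and that bit length. We have not tried to optimize the exponents.

Theorem 2 cannot be extended to all directed graphs unless $\mathrm P=\mathrm{NP}$. By (1), an edge lies on some route exactly when it lies on a route of a probing set. Deciding this is NP-complete: disjoint paths from $s$ to $u$ and from $v$ to $t$ exist exactly when an added edge $(u,v)$ lies on a route, and the directed two disjoint paths problem is NP-complete [2].

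## 6. Conclusions

We studied the SSPP when only loop-free paths can be sampled and only their total lengths are used. In graphs with planar strongly connected components, the differences between routes decompose into elementary detours whose vectors can be listed in polynomial time. Under Assumption A, this gives a polynomial-time sampling method with a certified stopping rule, a guarantee after every phase, and a bound on the samples of each edge that decreases with its gap. We also showed that on acyclic graphs the dynamic threshold of [1] prevents learning as the learning rate tends to zero.

Three questions remain for future work: whether the result extends to networks with a bounded number of overpasses, whether the polynomial factors can be reduced to a practical size, and whether automata with purely local updates can achieve a comparable guarantee.
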